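# The Approximability of Simultaneous Primary and Backup Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of buying primary and backup capacity together, at minimum total cost, so that any $k$ failed edges of an undirected, uncapacitated network can be restored locally. Chekuri, Gupta, Kumar, Naor, and Raz gave an $O(\log n)$-approximation for $k=1$ and asked for better algorithms.

We give two lower bounds for point-to-point demands, both valid for every fixed $k$. An $o(\log n/\log\log n)$-approximation would recover planted dense subgraphs in polynomial time, in a regime where this is believed to be hard. Under this average-case hypothesis, their ratio is therefore optimal up to a factor of $O(\log\log n)$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we rule out a ratio of $o(\sqrt{\log n}/(\log\log n)^3)$, and in particular every constant.

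We also give algorithms for several failures. We obtain a ratio of $O(k\log n)$ for point-to-point demands whose primary traffic may be split. For the symmetric hose model with single-path routing, we obtain an expected ratio of $O(\log^{k+3}n)$ for every fixed $k$.

**Key Words.** Network design, Local restoration, Hardness of approximation, Planted dense subgraph, Hose model.

## 1. Introduction

A network that uses local restoration pays for two kinds of capacity. Primary capacity carries the traffic. Backup capacity provides a detour between the two ends of a failed edge. Since few edges fail at once, many detours can share the same backup capacity. The amount of sharing depends on how the traffic was routed, so the two kinds of capacity should be planned together.

Chekuri, Gupta, Kumar, Naor, and Raz [9] studied this model from the viewpoint of approximation. When the primary network is given, they obtain a ratio of $O(k)$ against $k$ failures. When both networks are to be designed, they build the primary network first and protect it afterwards. This has ratio $\Theta(\log n)$ for one failure and an unbounded ratio for two. They ask whether the joint problem admits better algorithms.

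A constant ratio for one failure looks plausible. The primary problem alone is solved by shortest paths, and the backup problem alone has a constant-factor approximation. All costs are linear, so there are no economies of scale. We show that, under standard worst-case and average-case assumptions, the joint problem is nevertheless much harder than either part.

The difficulty comes from branching. Wherever a large flow splits into smaller ones, the backup network needs an additional independent cycle. A cheap solution must therefore either branch rarely, or branch inside a small subgraph that is rich in cycles. Our worst-case reduction makes it hard to find a routing of the first kind. Our average-case reduction makes it hard to find a subgraph of the second kind.

### 1.1. Models and Results

The *base network* is a connected undirected graph $G=(V,E)$ with $n$ vertices and $m=n^{O(1)}$ edges. Parallel edges are allowed. Any amount of capacity can be bought on an edge $e$ at cost $c_e\ge0$ per unit. For an edge vector $x$ we write $c(x)=\sum_e c_ex_e$ and $x(A)=\sum_{e\in A}x_e$. The characteristic vector of an edge set $A$ is $\chi(A)$, and $\delta(S)$ is the set of edges leaving a vertex set $S$.

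A backup vector $b$ *protects* a primary vector $u$ if the following holds for every set $F$ of at most $k$ edges. Each $e\in F$ with $u_e>0$ has a path $P_F(e)$ between its ends in $G-F$, and
$$\sum_{e\in F}u_e\,\chi(P_F(e))\le b .$$
In **Primary and Backup Allocation** we minimize $c(u)+c(b)$, where $u$ carries the traffic and $b$ protects $u$. As in [9], there are two traffic models.

*Point-to-point demands.* A demand $d_{ij}$ is given for each pair of terminals, and $u$ must support a multicommodity flow for these demands. Our lower bounds also hold if each demand must use a single path.

*The symmetric hose model.* Each terminal $i$ has a threshold $\theta_i$. We must fix one path for each pair of terminals. With these paths, $u$ must carry every symmetric matrix that satisfies $\sum_j d_{ij}\le\theta_i$ for all $i$.

*A nearly tight lower bound.* Fix constants $0<\kappa<1$ and $7\le A\le B$, and let $K=\lfloor n^\kappa\rfloor$. In the *planted dense subgraph* model, a uniformly random set $C$ of $K$ out of $n$ vertices is chosen. Independently, each pair inside $C$ is an edge with probability $p_1=(\log^A n)/K$, and each other pair with probability $p_0=(\log^B n)/n$.

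**HYPOTHESIS 1.1.** *For some choice of $\kappa,A,B$, no randomized polynomial-time algorithm outputs $C$ with probability $1-o(1)$.*

This is a sparse case of the planted dense subgraph recovery conjecture. The evidence for it is discussed in Section 1.2. Under Hypothesis 1.1, the point-to-point problem has no $o(\log n/\log\log n)$-approximation for any fixed $k$ (Theorem 3.5).

*A worst-case lower bound.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the point-to-point problem has no $o(\sqrt{\log n}/(\log\log n)^3)$-approximation for any fixed $k$. This holds even with unit demands and costs in $\{0,1\}$ (Theorem 4.7).

*Algorithms for several failures.* For point-to-point demands with splittable primary traffic, one linear program and the scaling method of [9] give ratio $O(k\log n)$ (Theorem 2.3). Under Hypothesis 1.1, this determines the approximability of that problem within a factor of $O(\log\log n)$ for every fixed $k$. The hose model needs a further idea, because the primary routing must itself be rounded to single paths. There we obtain expected ratio $O(\log^{k+3}n)$ for fixed $k$ (Theorem 5.2).

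### 1.2. Related Work

We know of no earlier improvement on the $O(\log n)$ ratio of [9]. Nor do we know of a superconstant hardness result for the joint problem, or of an approximation guarantee for $k\ge2$. The $\Omega(\log n)$ example in [9] applies to a particular algorithm and relaxation. The binary trees of Section 4 are inspired by that example. The polylogarithmic hardness result in [9] concerns a different problem, in which the restored network must be a tree.

Resilient capacity reservation for a single pair is studied in [6], and backup for hose-model trees in [15]. Orlowski and Wessäly [18] optimize working and restoration routings together by integer programming. Buy-at-bulk design with dedicated end-to-end protection is considered in [4]. Superconstant hardness is known for buy-at-bulk design [3], where costs are concave, and for robust network design [2], where there is a polytope of traffic matrices. Our instances have linear costs and one traffic matrix.

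The signal-to-noise ratio $K^2p_1^2/(np_0)$ of the planted model equals $\log^{2A-B}n$. For $\kappa$ close to $1$ and $B>2A$, the model is below the threshold under which Sohn and Wein [21] show that low-degree polynomials fail to recover the planted set. (In their version each vertex is planted independently.) See [19] and [17] for related evidence. Hypothesis 1.1 is not known to follow from a worst-case assumption. Detection versions of the problem, with polynomial degrees, have been used before as a source of hardness of approximation; see [5] and [8].

We borrow several techniques. The random copies and the removal of short cycles in Section 4 follow Andrews [3], and the heavy and light edges are a variant of those in [20]. The final voting step in Section 3 is standard in community recovery [13]. Section 5 uses hub routing [11], and it augments connectivity along a low-stretch tree as in Gupta, Krishnaswamy, and Ravi [12].

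### 1.3. Paper Organization

Section 2 gives the linear program and reduces one failure to $k$ failures. Sections 3 and 4 prove the two lower bounds and can be read independently. Section 5 treats the hose model. We write $\mathsf{OPT}$ for the optimum cost and take logarithms to base 2. "With high probability" means with probability $1-o(1)$.

## 2. A Linear Program for $k$ Failures

The following relaxation for point-to-point demands has primary capacities $x$ and total capacities $w$.
$$
\begin{array}{lll}
\text{(LP)}&\min & c(w)\\
&\text{s.t.}& 0\le x\le w,\quad x \text{ supports the demands},\\
&& (\min\{x_e,w_a\})_{a\in E}\text{ supports a flow of }(k+1)x_e\text{ between the ends of }e,\ \text{ for all }e .
\end{array}
$$
With flow variables for each $e$, this is a linear program of polynomial size. Its solutions satisfy
$$
w(\delta(S)\setminus F)\ge(k+1-|F|)\,x_e\qquad\text{whenever } e\in\delta(S),\ |F|\le k. \tag{2.1}
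$$

**LEMMA 2.1.** *The value of* (LP) *is at most $\mathsf{OPT}$.*

**PROOF.** Given a feasible $(u,b)$, take $x=u$ and $w=u+b$. Suppose that $u_e>0$. The edges $a\ne e$ with $b_a\ge u_e$ contain $k$ edge-disjoint paths between the ends of $e$. Otherwise $e$ could fail together with a cut of at most $k-1$ such edges, leaving no detour. The edge $e$ itself supplies one more path. □

**LEMMA 2.2.** *For each integer power of two $t$, let $H_t$ be a subgraph that $(k+1)$-edge-connects the ends of every edge with $t\le u_e<2t$. Then $b=\sum_t2kt\,\chi(H_t)$ protects $u$.*

**PROOF.** Restore each failed edge of class $t$ along a path in $H_t-F$. There are at most $k$ such paths, and each carries less than $2t$. □

We use the following theorem of Jain [16]. Suppose that $z\in[0,1]^E$ satisfies the cut constraints for a set of pairwise edge-connectivity requirements. Then a subgraph that meets the requirements and costs at most $2c(z)$ can be found in polynomial time.

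**THEOREM 2.3.** *Primary and Backup Allocation with splittable point-to-point demands has an $O(k\log n)$-approximation.*

**PROOF.** Solve (LP) and put $u=x$. We round as in [9, Section 3.1]. For a power of two $t$, let $z^t_a=\min\{1,2w_a/t\}$ if $w_a\ge t/(2m)$, and let $z^t_a=0$ otherwise.

Consider a cut that contains an edge with $x_e\ge t$, and let $F$ be the set of its edges with $z^t_a=1$. If $|F|\le k$, then by (2.1) its other edges have total $z^t$-value at least $2(k+1-|F|)-1\ge k+1-|F|$. So the cut has value at least $k+1$ in all cases.

For each nonempty class, Jain's theorem now gives a subgraph $H_t$ as in Lemma 2.2, of cost at most $2c(z^t)$. Since $\sum_t t\,z^t_a=O(\log m)\,w_a$, the backup costs $O(k\log n)\,c(w)$. □

The next lemma allows us to prove the lower bounds for one failure only.

**LEMMA 2.4.** *An $\alpha$-approximation for $k$ failures yields a $k(k+1)\alpha$-approximation for one failure.*

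**PROOF.** Replace each edge by $k$ parallel copies. Given a solution $(u,b)$ for one failure, put primary capacity $u_e$ on one copy of $e$, and backup capacity $u_e+b_e$ on every copy. If all copies of $e$ fail, nothing else fails and the old detour is available. Otherwise each failed edge has a surviving copy. So the optimum grows by a factor of at most $k+1$.

Conversely, take a solution for $k$ failures. Give $e$ the total primary capacity of its copies, and $k$ times their largest backup capacity. The cost grows by a factor of at most $k$. When all copies fail, the detour of the most heavily loaded copy gives a valid detour for $e$. □

In Sections 3 and 4 we take $k=1$. The solutions that we construct there use single paths, and our bounds on arbitrary solutions allow splitting. Both routing models are thus covered. Feasibility of $(u,b)$ for splittable traffic can be checked in polynomial time. By repetition, we may therefore assume that a randomized approximation algorithm fails with negligible probability.

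## 3. A Nearly Tight Lower Bound

Let $h=\lceil\log n/\log\log n\rceil$. The *uniform instance* on a set $Z$ of $K$ terminals has demand $1/K$ between each pair of terminals. For an edge set $L$, let $\beta(L)$ be its cycle rank: the number of edges, minus the number of vertices, plus the number of components. For a feasible solution $(u,b)$ and $t>0$, let
$$L_t=\{e:u_e+b_e\ge t\}.$$

We first show that these level sets must have large cycle rank. We then show that in a planted graph, a cheap solution can obtain this rank only from the planted edges.

### 3.1. Branching Requires Cycles

Let $H_t$ be the set of edges that lie on a cycle of $L_t$. The sets $H_t$ are nested and bridgeless. Put $y_e=\max\{t:e\in H_t\}$, with $y_e=0$ if there is no such $t$. An edge $e$ and its detour form a cycle in $L_{u_e}$, so $y\ge u$.

An *ear* of an edge set $H$ is one of the following two objects, made of edges outside $H$.

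- A cycle that shares no vertex with $H$. All its vertices are called inner.
- A path, possibly closed, whose ends are vertices of $H$ and whose inner vertices are not. Its first and last edges are called *junctions*.

**LEMMA 3.1.** *The support of $y$ can be built by adding ears one at a time, so that $y$ is constant on each ear and each $H_t$ is the union of at most $2\beta(L_t)$ ears.*

**PROOF.** Go through the positive values $t$ of $y$ in decreasing order. Suppose that the current set $H$ is a proper subset of $H_t$. Contract the components of $H$ in $H_t$. The result is bridgeless, so it has a cycle, possibly a loop. Add this cycle to $H$.

Consider the quantity $2\beta(H)$ minus the number of components of $H$. If the cycle avoids the contracted vertices, it is one ear, and the quantity grows by $1$. If the cycle visits $j\ge1$ contracted vertices, it splits into $j$ ears. Then $\beta(H)$ grows by $1$ and $j-1$ components disappear, so the quantity grows by $j+1$. Hence $H_t$ has at most $2\beta(H_t)=2\beta(L_t)$ ears. □

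**LEMMA 3.2.** *For all constants $\eta,B>0$ there is a $\gamma>0$ such that the following holds for large $n$. Let $G$ have maximum degree $\Delta\le\log^Bn$, let $K\ge n^\eta$, and put $\tau=n^{-\eta}$. Every solution of the uniform instance with $(u+b)(E)\le Kh^2$ satisfies*
$$\int_0^\infty\beta(L_{\max\{t,\tau\}})\,dt\ \ge\ \gamma Kh .$$

**PROOF.** We consider only the ears and junctions in $H_\tau$. Each ear has at most two junctions and $u\le y$. So Lemma 3.1 gives
$$
\sum_{e\text{ junction}}u_e\le 4\int_0^\infty\beta(L_{\max\{t,\tau\}})\,dt. \tag{3.1}
$$

Let $r$ be the largest integer for which $R=(1+10h^2\Delta)^{2r+1}$ satisfies $(\Delta+1)R\le n^\eta/10$. Then $r=\Omega(h)$. Decompose the primary flow into simple paths and orient each path arbitrarily. Call a path *plain* if it has at most $10h^2$ edges and at most $r$ junctions.

Fix a terminal $z$. Take a plain path from $z$ and consider its longest prefix in $H_\tau$. A vertex is inner to at most one ear. So whenever two consecutive edges of the prefix lie in different ears, one of them is a junction. The prefix therefore consists of at most $2r+1$ segments, each inside one ear. Given its starting vertex, a segment is determined by its first edge and its length. Hence these prefixes end in at most $R$ vertices.

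At each of these vertices, at most $1/K$ units of flow from $z$ terminate. At most $\Delta\tau$ units continue on edges outside $H_\tau$, because those edges have $u_e<\tau$. So the plain paths from $z$ carry at most $R(1/K+\Delta\tau)\le1/10$.

The total demand is $(K-1)/2$. Plain paths carry at most $K/10$ in total. Paths with more than $10h^2$ edges also carry at most $K/10$, since $u(E)\le Kh^2$. So at least $K/4$ units of flow cross more than $r$ junctions. The left side of (3.1) is thus at least $rK/4$. □

### 3.2. The Planted Network

Take a graph from the planted model and keep each edge independently with probability $\log^{3-A}n$. The kept edges form the base network $G$. We call the other edges *withheld*.

The graph $G[C]$ is distributed as $G(K,(\log^3n)/K)$. Put $d=\log^{B-A+3}n$. We may couple $G$ with a subgraph $G_0\sim G(n,d/n)$ that contains all edges of $G$ outside $G[C]$.

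We use standard facts about $G(N,p)$ with $Np\ge\log^3N$. With high probability it is 2-edge-connected and all its degrees are $(1+o(1))Np$. Moreover, all nontrivial eigenvalues of its random walk have absolute value $O((Np)^{-1/2})$ [14]. In particular, $G$ has maximum degree at most $3d\le\log^Bn$.

Fix any set $Z$ of $K$ vertices as the terminals.

**LEMMA 3.3.** *With high probability the uniform instance has a single-path solution with $(u+b)(E)=O(Kh)$ and $u_e+b_e\le6$ for every $e$.*

**PROOF.** Let $\Gamma$ be either $G_0$ or $G[C]$, and let $N$ be its number of vertices. Its nontrivial eigenvalues are at most $1/\log n$ in absolute value. So a random walk of $2h$ steps from any vertex ends at any given vertex with probability at least $1/(2N)$.

Send $1/N$ units between each ordered pair of vertices, divided among these walks in proportion to their probabilities. Each walk receives at most twice its probability. Summed over all starting vertices, the probability of using a given edge in a given step is at most $2$ divided by the minimum degree. Hence this *uniform flow* puts load at most $\rho=16h/\log^3n$ on each edge.

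We first connect $Z$ to $C$. From the uniform flow of $G_0$, take the part that starts in $Z$ and the part that ends in $C$, and double both. Their sum is a single-commodity flow in which each vertex of $Z$ supplies $2$ and each vertex of $C$ absorbs $2$. Its edge loads are at most $4\rho<1$ and its total length is at most $8Kh$.

By flow integrality there is such a flow that sends exactly one unit along each edge of a set $J$, where $|J|\le8Kh$. All degrees in $J$ are even, so $J$ is bridgeless. A path decomposition gives edge-disjoint paths in $J$ from each $z\in Z$ to a vertex $f(z)\in C$, with $f$ at most two-to-one. For $z\in C$ we take $f(z)=z$.

Route the demand between $z$ and $z'$ along these two paths and along a path from $f(z)$ to $f(z')$. Sample the latter independently from the uniform flow of $G[C]$, erasing cycles. Each edge of $G[C]$ has expected load at most $4\rho$ from the sampled paths, and each demand is $1/K$. By a Chernoff bound, some outcome has all these loads at most $8\rho$.

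Each terminal has total demand less than $1$, so $u=\chi(J)+8\rho\,\chi(G[C])$ carries the traffic. Both subgraphs are bridgeless. Hence $b=2u$ protects $u$: restore an edge inside the subgraph that contributes more to its capacity. Finally, $G[C]$ has at most $K\log^3n$ edges, which gives the stated bounds. □

From now on let $\eta=\min\{\kappa,1-\kappa\}/3$.

**LEMMA 3.4.** *With high probability there is an edge set $X$, consisting of $G[C]$ and at most $K^{2/3}$ other edges, such that every $L\subseteq E$ with $|L|\le n^{1-\eta}/2$ satisfies*
$$\beta(L)\le|L\cap X|+O(|L|/h).$$

**PROOF.** Let $g=\lfloor\log K/(2\log d)\rfloor=\Theta(h)$. Let $X$ consist of $G[C]$ and all edges on cycles of $G_0$ of length at most $g$. The expected number of the latter is at most $\sum_{j\le g}d^j\le2\sqrt K$.

Put $\sigma=3\log d/(\eta\log n)=O(1/h)$. The probability that some $v\le n^{1-\eta}$ vertices span at least $(1+\sigma)v$ edges of $G_0$ is at most
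$$
\sum_{v}\left[\frac{en}{v}\left(\frac{edv}{2n}\right)^{1+\sigma}\right]^v\le\sum_{v\ge1}\left(e^3d^2n^{-\eta\sigma}\right)^v=\sum_{v\ge1}(e^3/d)^v=o(1).
$$

Now $L\setminus X$ is a subgraph of $G_0$ with girth more than $g$. Consider a component of it that has $v$ vertices and contains a cycle. It has at least $v>g$ edges, and its cycle rank is at most $\sigma v+1\le(\sigma+1/g)v$. Thus $\beta(L\setminus X)=O(|L|/h)$. Each edge of $L\cap X$ adds at most one to the cycle rank. □

### 3.3. Recovering the Planted Set

A cheap solution must place much capacity on planted edges, but it might place it on only a few of them. We therefore call the approximation algorithm repeatedly, each time raising the price of the edges already found. Initially no edge is marked.

- Repeat the following $\lfloor K/h\rfloor$ times. Give cost $h^2$ to marked edges and cost $1$ to all other edges of $G$. Compute an approximate solution $(u,b)$ of the uniform instance. Mark one unmarked edge, chosen with probability proportional to $u_e+b_e$.
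- Let $W$ be the set of ends of marked edges. Output the vertices that have at least $\log n$ withheld edges to $W$.

**THEOREM 3.5.** *For all $\kappa,A,B$ as in Section 1.1 there is an $\varepsilon>0$ such that, given an $\varepsilon h$-approximation for one failure, this procedure outputs $C$ with high probability. Consequently, under Hypothesis 1.1, point-to-point Primary and Backup Allocation has no polynomial-time $o(\log n/\log\log n)$-approximation for any fixed $k$.*

**PROOF.** At most $K/h$ edges are ever marked. By Lemma 3.3, each instance has $\mathsf{OPT}\le O(Kh)+6h^2\cdot K/h=O(Kh)$. So each computed solution costs $O(\varepsilon Kh^2)$, which is at most $Kh^2$ for small $\varepsilon$. All edge costs are at least $1$, so the same bounds hold for $(u+b)(E)$.

In particular $|L_\tau|\le Kh^2n^\eta\le n^{1-\eta}/2$. Lemmas 3.2 and 3.4 now give
$$
\gamma Kh\le\int_0^\infty\beta(L_{\max\{t,\tau\}})\,dt\le(u+b)(X)+O(\varepsilon Kh).
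$$
Choose $\varepsilon$ so that the last term is at most $\gamma Kh/4$. The marked edges hold capacity at most $Kh^2/h^2=K$. So for large $n$ the unmarked edges of $X$ hold capacity at least $\gamma Kh/2$.

Whatever happened earlier, each round therefore marks an edge of $X$ with probability at least $\gamma/(2h)$. With high probability at least $\gamma K/(4h^2)$ edges of $X$ are marked. All but $K^{2/3}$ of them lie in $G[C]$, whose degrees are at most $2\log^3n$. Since $h=o(\log n)$, we get $|W\cap C|\ge K/\log^5n$. Also $|W|\le2K$.

Condition on $C$, $G$, and $W$. The pairs that are not edges of $G$ are withheld edges independently. The probability is at least $p_1/2$ inside $C$, and at most $p_0$ elsewhere. As $A\ge7$, a vertex of $C$ has at least $(\log^2n)/3$ withheld edges to $W$ in expectation. For any other vertex the expectation is at most $2Kp_0=o(1)$. By Chernoff bounds, each vertex is misclassified with probability $n^{-\omega(1)}$.

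The statement for fixed $k$ follows from Lemma 2.4. □

## 4. A Worst-Case Lower Bound

We reduce from the following form of the low-error PCP theorem.

**THEOREM 4.1** (Dinur, Fischer, Kindler, Raz, and Safra [10]). *There are constants $q$ and $\nu>0$ for which the following problem is NP-hard. Given $N$ constraints, each on at most $q$ variables with values in $\{0,1\}^D$, where $D=\Theta(\sqrt{\log N})$, decide whether all of them can be satisfied or at most a $2^{-\nu D}$ fraction can.*

We may assume that every constraint is satisfiable by itself. After increasing $q$ by one and adding dummy variables, every constraint has exactly $q$ distinct variables and at least two satisfying tuples.

### 4.1. The Construction

For a small constant $\xi>0$, to be fixed later, put
$$
g=\Big\lfloor\frac{\xi D}{\log D}\Big\rfloor,\quad r=2\Big\lceil\frac{\log D}{\xi}\Big\rceil,\quad p=qr,\quad M=2^{D^2},\quad R=4^D,\quad Q=pR\,2^{qD}.
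$$
The network is built as follows.

- For a variable $v$ that occurs in $\deg(v)\ge1$ constraints, create $M_v=M\deg(v)$ complete binary trees of depth $D$, called *$v$-trees*. Their edges cost $0$. The leaves of each tree are labeled by $\{0,1\}^D$.
- For each constraint, create $RM$ unit demands. Demand $i$ has two new vertices $s_i$ and $t_i$ as its ends. There are $I=NRM$ demands in all.
- Give each demand one *strand* for each satisfying tuple of its constraint. A strand is a sequence of $p$ *slots*, with $r$ slots for each variable. A slot for $v$ is placed in an independent, uniformly random $v$-tree. Its *root* is the root of that tree, and its *leaf* is the leaf labeled by the value of $v$ in the tuple.
- For each strand of demand $i$, add $p+1$ edges of cost $1$, called *links*. They join $s_i$ to the leaf of the first slot, the root of each slot to the leaf of the next, and the root of the last slot to $t_i$.

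Thus each slot has two links, and each strand defines an $s_i$–$t_i$ path. A variable $v$ has at most $QM_v$ slots. The size of the network is $NM2^{O(D)}=N^{O(1)}$.

The *incidence graph* is the bipartite multigraph on demands and trees that has one edge for each slot. A *list assignment* gives each tree a set of its leaves. It *serves* a demand if, for some strand of that demand, the leaf of every slot is in the list of its tree. It is *short* if, for every $v$, the average list size over the $v$-trees is at most $\lambda=2^{\nu D/(2q)}$.

For a set $X$ of $v$-trees, say that a strand is *held* by $X$ if at least $r/2$ of its slots lie in $X$. Let $X^+$ be the set of $v$-trees that contain a slot of a strand held by $X$.

Define $\phi$ by $e^2Q2^r\phi^{r/4-2}=1$. Then $\phi\le1/2$ and $\log(1/\phi)=O(D/r)$.

**LEMMA 4.2.** *With high probability the following hold.*

(a) *The incidence graph has at most $I/4$ cycles of length at most $2g$.*

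(b) *For every $v$, every set $X$ of $v$-trees has $|X^+|\le(r/\phi)|X|$.*

(c) *Every short list assignment serves fewer than $I/4$ demands.*

**PROOF.** (a) A cycle of length $2j$ is a sequence of distinct slots $\sigma_1,\sigma_1',\dots,\sigma_j,\sigma_j'$. Here $\sigma_l$ and $\sigma'_l$ share a demand, while $\sigma'_l$ and $\sigma_{l+1}$ share a tree, with indices taken cyclically. There are at most $NMQ$ choices for $\sigma_1$, and at most $Q$ for each $\sigma'_l$. For each subsequent $\sigma_{l+1}$ there are at most $QM_v$ choices, where $v$ is the variable of $\sigma_l'$. Each of them lands in the required tree with probability $1/M_v$. The cycle closes with probability at most $1/M$. So the expected number of short cycles is at most $\sum_{j\le g}NQ^{2j}=N2^{o(D^2)}=o(I)$.

(b) The claim is trivial if $X$ is empty or $|X|>\phi M_v$. For $1\le s\le\phi M_v$, it suffices to show that no set of $s$ trees holds $s$ strands. A fixed set of this size holds each strand independently, with probability at most $2^r(s/M_v)^{r/2}$. So the probability of a violation is at most
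$$
\binom{M_v}{s}\binom{QM_v}{s}\Big(2^r(s/M_v)^{r/2}\Big)^s\le\Big(e^2Q2^r(s/M_v)^{r/2-2}\Big)^s\le(s/M_v)^{rs/4}\le M_v^{-r/4}.
$$
The sum over $s$ and $v$ is $o(1)$, because $M=N^{\Omega(1)}$ and $r\to\infty$.

(c) Fix a short list assignment. Let $\pi_v(a)$ be the fraction of $v$-trees whose list contains the label $a$, so that $\sum_a\pi_v(a)\le\lambda$. Looking at just one slot per variable, we see that a demand on the variables $v_1,\dots,v_q$ is served with probability at most
$$\sum_{(a_1,\dots,a_q)\text{ satisfying}}\ \prod_{l}\pi_{v_l}(a_l).$$
Choose a random assignment that independently gives each $v$ the value $a$ with probability at least $\pi_v(a)/\lambda$. The displayed sum is at most $\lambda^q$ times the probability that this assignment satisfies the constraint.

Suppose that at most a $2^{-\nu D}$ fraction of the constraints can be satisfied. Part (c) is asserted, and will be used, only in this case. Then at most $2^{-\nu D/2}I$ demands are served in expectation. Demands are served independently, so at least $I/4$ are served with probability at most $2^{-I}$. There are $qNM$ trees, and hence at most $2^{2^DqNM}=2^{o(I)}$ list assignments. A union bound finishes the proof. □

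Delete one demand, together with its links, from each cycle of length at most $2g$ in the incidence graph. This can be done in polynomial time by repeatedly finding a shortest cycle. What remains is our instance. If it is disconnected, join its components by bridges of cost $1$; no simple path between vertices of one component uses them.

**LEMMA 4.3.** *If all constraints can be satisfied, then $\mathsf{OPT}\le3(p+1)^2I$.*

**PROOF.** Route each demand along the strand given by a satisfying assignment. This costs at most $(p+1)I$. In each tree $T$, all traffic follows one leaf–root path. Let $\ell_T$ be its load, so that $\sum_T\ell_T\le pI$.

The slots of a demand $i$ lie in distinct trees. So its chosen strand and any other strand form a simple cycle $C_i$, of cost $2(p+1)$. For each tree with $\ell_T>0$, pick a demand $i(T)$ routed through it. The vector
$$b=\sum_i\chi(C_i)+\sum_T\ell_T\,\chi(C_{i(T)})$$
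protects the routing and costs at most $2(p+1)^2I$. □

### 4.2. Soundness

Fix any feasible solution $(u,b)$. The *weight* of a leaf is the largest backup capacity of a link at that leaf, or $0$ if it has no link. At each inner node of a tree, choose a child whose subtree contains a leaf of maximum weight below that node. Call the edge to this child *heavy*, and the edge to the other child *light*. Heavy edges have length $0$. Light edges and links have length $1$.

**LEMMA 4.4.** $\sum_i\operatorname{dist}(s_i,t_i)\le c(u)+c(b)$.

**PROOF.** The left side is at most $c(u)+\sum_{f\text{ light}}u_f$. The detour of a light edge $f$ leaves the subtree below $f$ through a link at a leaf. So $u_f$ is at most the weight of the leaf reached by descending from $f$ along heavy edges. Distinct light edges lead to distinct leaves, and each link meets at most one leaf. Hence $\sum_{f\text{ light}}u_f\le c(b)$. □

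Inside a tree, few leaves are close to the root. However, two strands of one demand form a short cycle, and a path can use this cycle to bypass a tree. The next two lemmas control such bypasses.

**LEMMA 4.5.** *Let $P$ be a simple path with at most $g$ links, and let $e$ be a link of $P$ that belongs to demand $i$. Suppose that $P$ joins $s_i$ to $t_i$, or that both ends of $P$ lie in a tree $T$ that $e$ meets. Then for each slot on the strand of $e$, except the slot in $T$, the path $P$ has a subpath joining the leaf and the root of that slot. These subpaths are disjoint.*

**PROOF.** The links of $P$ belong to at most $2g$ slots. These slots form a forest $\Phi$ in the incidence graph. Let $\sigma\in\Phi$ be a slot of demand $i$, and consider the component of $\Phi-\sigma$ that contains the tree of $\sigma$. Let $S_\sigma$ be the set of network vertices that belong to the trees and demands of this component.

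The path $P$ can cross $\delta(S_\sigma)$ only on the two links of $\sigma$. Its ends are on the same side of this cut, so it uses both links. Consecutive slots share a link. Hence $P$ uses every link on the strand of $e$.

For a slot $\sigma$ of this strand that is not in $T$, both ends of $P$ lie outside $S_\sigma$. So the part of $P$ inside $S_\sigma$ joins the leaf and the root of $\sigma$. The sets $S_\sigma$ are disjoint because $\Phi$ is a forest. □

Let $\Lambda_x(T)$ be the set of leaves of $T$ whose distance from its root, measured in the whole network, is at most $x$.

**LEMMA 4.6.** *If $\xi$ is small enough and Lemma 4.2(b) holds, then the list assignment $\Lambda_g$ is short.*

**PROOF.** Fix $v$, and let $\mu_x$ be the average of $|\Lambda_x(T)|$ over the $v$-trees. For $x<1$ we have $\mu_x=1$.

Contracting the heavy edges of a tree leaves one vertex per leaf, and the maximum degree is at most $D$. So at most $(D+1)^x$ leaves are within distance $x$ of a given vertex by paths inside the tree.

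Let $1\le x\le g$, and take a simple shortest path from a leaf in $\Lambda_x(T)$ to the root. If the path leaves $T$, it first does so on a link at some leaf, say with label $a$. Call this leaf an *exit*. The strand of that link has $r-1$ other slots for $v$, all with leaf label $a$. By Lemma 4.5 their leaf–root distances sum to at most $x$. So at least $r-2\ge r/2$ of these slots lie in
$$X_a=\{\,v\text{-trees }T' : \text{the leaf labeled } a \text{ is in }\Lambda_{x/2}(T')\,\}.$$
Thus $T\in X_a^+$. By Lemma 4.2(b), the $v$-trees have at most $(r/\phi)\sum_a|X_a|=(r/\phi)M_v\mu_{x/2}$ exits.

Inside $T$, every leaf of $\Lambda_x(T)$ is within distance $x$ of the root or of an exit. Therefore
$$\mu_x\le(D+1)^x\big(1+(r/\phi)\mu_{x/2}\big)\le(D+1)^x(2r/\phi)\,\mu_{x/2}.$$
Iterating from $x=g$ gives
$$\log\mu_g\le2g\log(D+1)+(\log D+1)\log(2r/\phi)=O(\xi D)$$
for large $D$, where the implied constant depends only on $q$. Choose $\xi$ so that this is at most $\nu D/(2q)$. □

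**THEOREM 4.7.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, point-to-point Primary and Backup Allocation has no polynomial-time $o(\sqrt{\log n}/(\log\log n)^3)$-approximation for any fixed $k$. This holds even with unit demands and costs in $\{0,1\}$.*

**PROOF.** Suppose that at most a $2^{-\nu D}$ fraction of the constraints can be satisfied, and that the conclusions of Lemma 4.2 hold. At least $3I/4$ demands survive the deletion. By Lemmas 4.6 and 4.2(c), at least $I/2$ of them are not served by $\Lambda_g$. By Lemma 4.5, each of these has $\operatorname{dist}(s_i,t_i)>g$. Lemma 4.4 gives $\mathsf{OPT}\ge gI/2$.

Comparing with Lemma 4.3, the gap is at least $g/(6(p+1)^2)=\Omega(D/\log^3D)$. Since $n=N^{O(1)}$, we have $D=\Omega(\sqrt{\log n})$. Lemma 2.4 extends the result to every fixed $k$. □

## 5. The Hose Model with Several Failures

In the hose model we must round the primary flow of (LP) to single paths. An edge with tiny $x_e$ may then receive a large load, and the backup capacity in $w$ no longer suffices for it. The following lemma shows that the rounded network can still be protected cheaply on average.

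**LEMMA 5.1.** *Let $0\le x\le w$ satisfy $x_e\le w(\delta(S)\setminus F)$ whenever $e\in\delta(S)$ and $|F|\le k$. Let $U$ be a random vertex set. Suppose that every cut has a side $S$, called its small side, with $\Pr[U\cap S\ne\emptyset]\le x(\delta(S))$. Then the cheapest subgraph that $(k+1)$-edge-connects $U$ has expected cost at most $(O(\log n))^{k+2}c(w)$.*

**PROOF.** For a spanning tree $T$, let $T_a$ be the tree path between the ends of an edge $a$. By the low-stretch spanning tree theorem [1], we can choose $T$ so that
$$\sum_aw_a\,c(T_a)=O(\log n\log\log n)\,c(w). \tag{5.1}$$

For $\ell=1,\dots,k+1$ we construct a random subgraph $H$ with three properties.

- The set $U$ is $\ell$-edge-connected in $H$.
- The graph $H\cap T$ is a tree that spans the vertices of $H$.
- Every $a\notin T$ has $\Pr[a\in H]\le\alpha_\ell w_a$.

For $\ell=1$, take the minimal subtree of $T$ that contains $U$, and put $\alpha_1=0$. A tree edge is used only if $U$ meets both sides of its fundamental cut. So the expected cost of this subtree is bounded by (5.1).

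Now let $\ell\le k$. Call a cut $\delta(S)$ *deficient* if it separates $U$ and contains exactly $\ell$ edges of $H\cup T$. These $\ell$ edges all belong to $H$. Put $\omega(S)=w(\delta(S)\setminus H)$. The assumption on $x$ and $w$ gives $x(\delta(S))\le(k+1)\omega(S)$. In particular, $\omega(S)>0$ in every outcome of positive probability.

We claim that for every vertex $z$ and every $\lambda>0$,
$$
\Pr[z\text{ is on the small side of a deficient cut with }\omega(S)\le\lambda]\le6(k+1+\alpha_\ell)\lambda. \tag{5.2}
$$

Suppose not. Draw three independent outcomes $(U_j,H_j)$ conditioned on this event, with corresponding small sides $S_j\ni z$. Say that outcome $j$ *disturbs* outcome $i$ if $U_j$ meets $S_i$, or if $H_j$ contains an edge of $\delta(S_i)\setminus H_i$. Without the conditioning on outcome $j$, this has probability at most $(k+1+\alpha_\ell)\lambda$. With the conditioning, it has probability less than $1/6$. So there is a triple in which no outcome disturbs another.

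For this triple, let $d(\cdot)$ be the cut function of $T\cup H_1\cup H_2\cup H_3$. Then $d(S_j)=\ell$ for each $j$. Let $S_j'$ be the part of $S_j$ outside the other two sets. It separates $U_j$, so $d(S'_j)\ge\ell$. Also $d(S_1\cap S_2\cap S_3)\ge1$, since this proper subset of $V$ contains $z$ and $T$ is connected. This contradicts the standard inequality
$$d(S_1)+d(S_2)+d(S_3)\ge d(S'_1)+d(S'_2)+d(S'_3)+d(S_1\cap S_2\cap S_3),$$
which holds edge by edge. So (5.2) is proved.

For $a\notin H\cup T$, let $\zeta_a$ be the maximum of $2w_a/\omega(S)$ over the deficient cuts that contain $a$ and have $\omega(S)\le2mw_a$. Let $\zeta_a=0$ if there is no such cut. In a deficient cut, the edges excluded by the last condition hold at most half of $\omega(S)$. So $\zeta(\delta(S)\setminus H)\ge1$. Applying (5.2) to both ends of $a$, with $\lambda=2w_a,4w_a,\dots$ up to $4mw_a$, gives
$$\mathbb E[\zeta_a]=O(\log n)(k+1+\alpha_\ell)\,w_a .$$

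Contract the edges of $T\setminus H$. In the contracted graph, the vector $\chi(H)+\min\{1,\zeta\}$ has value at least $\ell+1$ on every cut that separates $U$. Jain's theorem applies to every cost function that vanishes on $H$. By the minimax theorem, as in [7], there is therefore a random set of edges outside $H\cup T$ that meets every deficient cut and contains each $a$ with probability at most $2\zeta_a$.

Add these edges to $H$, together with the tree paths from their ends to the vertices of $H$. Suppose that a cut separating $U$ still had only $\ell$ edges. It would contain no new edge. Its restriction to the old vertices would then define a cut of the contracted graph that is deficient and missed by the chosen edges, which is impossible. So the three properties hold for $\ell+1$, with
$$k+1+\alpha_{\ell+1}=O(\log n)(k+1+\alpha_\ell).$$

Finally, a chosen edge $a$ crosses a cut of the contracted graph, so the tree paths added with it lie in $T_a$. It thus adds cost at most $c_a+c(T_a)$. The lemma follows from (5.1) and $\alpha_{k+1}\le(k+1)(O(\log n))^k$. □

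Let $\Theta=\sum_i\theta_i$. The matrix $d_{ij}=\theta_i\theta_j/\Theta$ respects all thresholds. The algorithm is as follows.

- Solve (LP) for this matrix, obtaining $(x,w)$.
- Choose a terminal $j$ as the hub with probability $\theta_j/\Theta$. For each $i\ne j$, sample a simple path $P_i$ from the $i$–$j$ flow, and let $P_j$ be empty. Put $u=\sum_i\theta_i\chi(P_i)$. Repeat this step until $u\le4mx$.
- Route each pair $i,i'$ along a path in $P_i\cup P_{i'}$.
- For each power of two $t$, let $U_t$ be the set of ends of the edges with $t\le u_e<2t$. Use Jain's algorithm to $(k+1)$-edge-connect $U_t$, and apply Lemma 2.2.

**THEOREM 5.2.** *In the symmetric hose model with single-path routing, this algorithm runs in expected polynomial time and has expected cost $(O(\log n))^{k+3}\,\mathsf{OPT}$.*

**PROOF.** Terminal $i$ has total traffic at most $\theta_i$, so $u$ carries every matrix that respects the thresholds. Lemma 2.1 gives $c(w)\le\mathsf{OPT}$.

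In one trial of the second step we have $\mathbb E[u]\le2x$. By Markov's inequality the trial succeeds with probability at least $1/2$. We analyze one trial, with $U_t=\emptyset$ if it fails. Conditioning on success at most doubles all expectations.

Fix a power of two $t\le\Theta$; larger classes are empty. Define
$$
x^t_e=\min\{1,8x_e/t\}\ \text{ if } x_e\ge\frac{t}{16m^2},\qquad w^t_a=\min\{1,16w_a/t\}\ \text{ if }w_a\ge\frac{t}{32m^3},
$$
and let all other entries be $0$. Then $x^t\le w^t$. If $x_e^t>0$, the entries dropped from $w$ total at most $x_e/2$. So by (2.1), the pair $(x^t,w^t)$ satisfies the first assumption of Lemma 5.1.

As the small side of a cut, take a side $S$ whose thresholds sum to at most $\Theta/2$. Suppose that $U_t$ meets $S$. If the hub is outside $S$, then paths of total weight at least $t$ cross $\delta(S)$ on their way to it. If the hub is inside $S$, then paths of total weight at least $\Theta/2$ do. In both cases $u(\delta(S))\ge t/2$.

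Since the trial succeeded, the edges with $x^t_e=0$ carry at most $t/4$ in total. So the other edges of $\delta(S)$ carry at least $t/4$. Markov's inequality gives $\Pr[U_t\cap S\ne\emptyset]\le x^t(\delta(S))$.

Lemma 5.1 therefore applies to $U_t$, and the expected backup cost is at most
$$\sum_t4kt\,(O(\log n))^{k+2}\,c(w^t).$$
Since $\sum_t t\,c(w^t)=O(\log n)\,c(w)$, the theorem follows. □

## 6. Conclusions

Under Hypothesis 1.1, and for any fixed number of failures, the best ratio for splittable point-to-point demands lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. From $\mathrm{NP}\not\subseteq\mathrm{BPP}$ we obtain only about the square root of this lower bound. Can the nearly logarithmic bound be derived from a worst-case assumption? Can the remaining factor of $\log\log n$ be removed?

Our lower bounds do not apply to the hose model, where a constant ratio for one failure remains possible. Can the dependence on $k$ in Theorem 5.2 be made polynomial? We also leave open the design of algorithms for single-path point-to-point routing when $k\ge2$.
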